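\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{center}{\bf\Large The Worst-Case Error Rate of a Plug-in Bonferroni Adjustment under Joint Normality and Exchangeability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
For $n$ exchangeable normal test statistics, Bonferroni's critical value can be lowered by estimating the common correlation from the statistics themselves. Hiltunen and Rho (2026) justified this by a consistency theorem for a fixed correlation under the global null. We show that their two-sided procedure, and a step-down version of it, have family-wise error rate at most $\alpha(1+C\ln^2(n)/n)$ for every mean vector, every correlation in $[0,1)$, and arbitrarily small levels $\alpha$. Under the global null, the relative error is bounded by the same amount in both directions. We also find the exact leading constant: at a fixed level, the worst-case error rate is $\alpha+\{2(1-\alpha)\ln^2(1-\alpha)+o(1)\}\ln^2(n)/n$.\\
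\textit{key words}: Family-wise error rate, Equicorrelation, Strong control, Second-order accuracy, Step-down procedure.
\end{abstract}

\section{Introduction}\label{section:intro}
Bonferroni's correction bounds the family-wise error rate (FWER) under any dependence, but it uses little of the allowed level when many test statistics are positively correlated \citep{proschan11}. For standardized normal statistics with a known common correlation $\rho$, exact critical values are available \citep{gupta73}. When $\rho$ is unknown, one minus the sample variance estimates it from a single set of statistics \citep{hartung99,follmann}.

\citet{hr26} combine these two ideas. Their main result, Theorem 2, states that the plug-in $p$-value of the largest absolute statistic differs from the exact $p$-value by $o_P(1)$. It concerns a fixed $\rho\in(0,1)$ under the global null and gives no rate. In closely related work, \citet{datta25} study a one-sided plug-in cutoff. For fixed $\rho\in(0,1)$, they show that its FWER tends to $\alpha$ if $n_1\ln(n)\max_i\mu_i^2=o(n)$, where the $\mu_i$ are the means and $n_1$ of them are nonzero. Neither result bounds the FWER uniformly over the unknown parameters or covers levels that shrink with $n$.

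Quantitative results exist for general Gaussian maxima. They include additive and relative comparison bounds \citep{cck15,zhang21}, expansions of bootstrap coverage \citep{koike24}, and bootstrap validity over a range of vanishing levels \citep{cc26}. The bootstrap results need many independent copies of the vector, whereas we observe one. A comparison bound alone passes the $n^{-1/2}$ estimation error of $\rho$ on to the FWER.

We show that the error in the FWER is much smaller than this, and we determine its worst case. For the procedure of \citet{hr26}, left unchanged, the relative excess is $O(\ln^2(n)/n)$ uniformly in the means, the correlation, and all levels bounded away from one. At a fixed level we obtain the exact leading constant and a least favorable configuration. The same results hold for a step-down procedure, which answers their request for a sequential refinement.

Section \ref{section:method} describes the procedures and states the theorems. Section \ref{section:num} evaluates the leading term, and Section \ref{section:conclusion} discusses what remains open. All proofs are in Appendix \ref{app}.

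\section{Method}\label{section:method}
Let $n\ge2$, $\bm\mu\in\mathbb R^n$, $\rho\in[0,1)$, and
$$X_i=\mu_i+\varepsilon_i,\qquad \varepsilon_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i,\qquad i=1,\ldots,n,$$
where $Z_0,\ldots,Z_n$ are independent standard normal variables. We test $H_i:\mu_i=0$ against $\mu_i\ne0$ for each $i$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. The tail of $M_m=\max_{i\le m}|\varepsilon_i|$ is
$$p_m(t,\rho)=1-\int_{-\infty}^\infty\left[\Phi\left(\frac{t-\sqrt\rho z}{\sqrt{1-\rho}}\right)-\Phi\left(\frac{-t-\sqrt\rho z}{\sqrt{1-\rho}}\right)\right]^m\phi(z)\,dz,\qquad t>0.$$
Let $c_m(\alpha,\rho)$ solve $p_m(t,\rho)=\alpha$. With $s_n^2$ the unbiased sample variance of $X_1,\ldots,X_n$, put
$$\widehat\rho=\max(0,1-s_n^2).$$

The \emph{single-step procedure} of \citet{hr26} rejects $H_i$ when $|X_i|\ge c_n(\alpha,\widehat\rho)$. Its global $p$-value is $p_n(\max_i|X_i|,\widehat\rho)$. The \emph{step-down procedure} follows the usual scheme \citep{holm79,romano05}. It visits the $|X_i|$ in decreasing order, rejects the $j$th if it is at least $c_{n-j+1}(\alpha,\widehat\rho)$, and stops at the first failure. It makes every rejection that the single-step procedure makes. Since $c_m(\alpha,\rho)\le\Pb^{-1}(\alpha/(2m))$, it also makes every rejection that Holm's procedure makes. For either procedure, $\FWER_n(\alpha,\rho,\bm\mu)$ denotes the probability of rejecting a true hypothesis.

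Our first result bounds the effect of using a wrong correlation, at all thresholds at once.

\begin{theorem}\label{thm1}
For $n\ge2$, $t>0$, and $0\le\rho\le\rho'<1$,
\begin{equation}\label{rel}
1\le\frac{p_n(t,\rho)}{p_n(t,\rho')}\le\left(\frac{1-\rho}{1-\rho'}\right)^{2\ln n}
\end{equation}
and
\begin{equation}\label{abs}
p_n(t,\rho)-p_n(t,\rho')\le2\sqrt{\frac{\ln n}{\pi}}\left(\arccos\sqrt{1-\rho'}-\arccos\sqrt{1-\rho}\right).
\end{equation}
\end{theorem}

Theorem 2 of \citet{hr26} allows any estimator $\widetilde\rho$ with $\sqrt{\ln n}\,(\sqrt{1-\widetilde\rho}-\sqrt{1-\rho})\to0$ in probability, for fixed $\rho\in(0,1)$. It follows from \eqref{abs}, because $\arccos$ is Lipschitz near $\sqrt{1-\rho}$. For $\widehat\rho$ we get more. Under the global null, $(n-1)s_n^2/(1-\rho)\sim\chi^2_{n-1}$, so \eqref{rel} gives
$$\sup_{0\le\rho<1}E\left[\sup_{t>0}\left|\ln\frac{p_n(t,\widehat\rho)}{p_n(t,\rho)}\right|\right]\le\frac{C\ln n}{\sqrt n}.$$
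The next theorem shows that this first-order error cancels in the FWER, although $\widehat\rho$ and the maximum come from the same data.

\begin{theorem}\label{thm2}
For each $\alpha_0\in(0,1)$ there is a constant $C$ with the following property. For both procedures and all $n\ge2$, $\alpha\in(0,\alpha_0]$, $\rho\in[0,1)$, and $\bm\mu\in\mathbb R^n$,
$$\FWER_n(\alpha,\rho,\bm\mu)\le\alpha\left(1+\frac{C\ln^2n}{n}\right)
\qquad\text{and}\qquad
\left|\frac{\FWER_n(\alpha,\rho,\bm0)}{\alpha}-1\right|\le\frac{C\ln^2n}{n}.$$
\end{theorem}

There is no condition on the number or size of the signals, and no lower bound on $\alpha$. Our last theorem shows that the rate cannot be improved and identifies the constant.

\begin{theorem}\label{thm3}
Let $\alpha_n\to\alpha\in(0,1)$, and put $\kappa(\alpha)=2(1-\alpha)\ln^2(1-\alpha)$. For both procedures,
$$\sup_{0\le\rho<1,\ \bm\mu\in\mathbb R^n}\FWER_n(\alpha_n,\rho,\bm\mu)=\alpha_n+\{\kappa(\alpha)+o(1)\}\frac{\ln^2n}{n}.$$
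The same expansion holds for $\FWER_n(\alpha_n,n^{-1/4},\bm0)$.
\end{theorem}

These results give the price of strict control, meaning $\FWER\le\alpha$ for all $\rho$ and $\bm\mu$. By Theorem \ref{thm2}, the nominal level $\alpha/(1+C\ln^2(n)/n)$ gives strict control for every $n$. By Theorem \ref{thm3}, the nominal level $\alpha-k\ln^2(n)/n$ gives it for all large $n$ if $k>\kappa(\alpha)$, and fails for all large $n$ if $k<\kappa(\alpha)$.

It matters that the step-down procedure computes $\widehat\rho$ only once. Suppose $\rho$ were re-estimated from the remaining statistics at each step. Take $\rho=0$ and two true hypotheses, and let the other means tend to infinity. The FWER then tends to $\FWER_2(\alpha,0,\bm0)$, whatever $n$ is. This exceeds $\alpha$, because the rejection region contains $\{M_2\ge c_2(\alpha,0)\}$ and a further open set near the diagonal $X_1=X_2$.

\section{Numerical Illustration}\label{section:num}
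Table \ref{table} evaluates the expansion in Theorem \ref{thm3} at the values of $n$ and $\alpha$ used by \citet{hr26}. Since $\kappa(\alpha)\sim2\alpha^2$ as $\alpha\to0$, the leading excess is small at conventional levels. This is consistent with their empirical finding that the size is close to nominal already at $n=20$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
&$n=20$&$n=100$&$n=1000$\\\hline
$\alpha=0.01$&0.0101&0.0100&0.0100\\
$\alpha=0.05$&0.0522&0.0511&0.0502\\
$\alpha=0.10$&0.1090&0.1042&0.1010\\\hline
\end{tabular}
\caption{Values of $\alpha+\kappa(\alpha)\ln^2(n)/n$. These are asymptotic approximations to the worst-case FWER, not simulations or finite-sample bounds.}\label{table}
\end{table}

\section{Conclusion}\label{section:conclusion}
We have replaced pointwise consistency under the global null by a uniform bound on the FWER, with the optimal rate and, at each fixed level, the exact leading constant. Three questions remain. We have not computed the constant $C$ in Theorem \ref{thm2}, which is needed to use the correction for strict control at a given $n$. Our proofs use that the two-sided critical value has derivative zero at $\rho=0$, so one-sided tests need a separate analysis. Finally, strong or dense signals inflate $s_n^2$ and cost power, and it would be useful to have similar expansions for a robust estimator of $\rho$.

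\begin{thebibliography}{99}
\bibitem[Chernozhukov and Chetverikov(2026)]{cc26} Chernozhukov, V. and D. Chetverikov (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
\bibitem[Chernozhukov et~al.(2015)]{cck15} Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields 162}, 47--70.
\bibitem[Datta and Dey(2025)]{datta25} Datta, S. and M. Dey (2025). An asymptotically exact multiple testing procedure under dependence. arXiv:2508.09671.
\bibitem[Feller(1971)]{feller71} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Volume II (2nd ed.). Wiley.
\bibitem[Follmann and Proschan(2012)]{follmann} Follmann, D. and M. Proschan (2012). A test of location for exchangeable multivariate normal data with unknown correlation. \emph{Journal of Multivariate Analysis 104}, 115--125.
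\bibitem[Gupta et~al.(1973)]{gupta73} Gupta, S. S., K. Nagel, and S. Panchapakesan (1973). On the order statistics from equally correlated normal random variables. \emph{Biometrika 60}, 403--413.
\bibitem[Hartung(1999)]{hartung99} Hartung, J. (1999). A note on combining dependent tests of significance. \emph{Biometrical Journal 41}, 849--855.
\bibitem[Hiltunen and Rho(2026)]{hr26} Hiltunen, C. and Y. Rho (2026). Improving the power of Bonferroni adjustments under joint normality and exchangeability. arXiv:2602.20118.
\bibitem[Holm(1979)]{holm79} Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics 6}, 65--70.
\bibitem[Koike(2024)]{koike24} Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
\bibitem[Mittal and Ylvisaker(1975)]{mittal75} Mittal, Y. and D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Processes and their Applications 3}, 1--18.
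\bibitem[Plackett(1954)]{plackett54} Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika 41}, 351--360.
\bibitem[Proschan and Shaw(2011)]{proschan11} Proschan, M. A. and P. A. Shaw (2011). Asymptotics of Bonferroni for dependent normal test statistics. \emph{Statistics \& Probability Letters 81}, 739--748.
\bibitem[Romano and Wolf(2005)]{romano05} Romano, J. P. and M. Wolf (2005). Exact and approximate stepdown methods for multiple hypothesis testing. \emph{Journal of the American Statistical Association 100}, 94--108.
\bibitem[Zhang and Lu(2021)]{zhang21} Zhang, L. and J. Lu (2021). StarTrek: Combinatorial variable selection with false discovery rate control. arXiv:2108.09904.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
Let $m\ge2$, and write $\ell=\ln m$, $L=\ln n$, $r=\sqrt\rho$, $\sigma=\sqrt{1-\rho}$, and $u=\ln\sigma^2\le0$. We regard $p_m$ as a function $p(t,u)$, and the subscripts $t$ and $u$ on $p$ denote partial derivatives. Put
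$$a=\frac{t-rZ_0}{\sigma},\qquad b=\frac{t+rZ_0}{\sigma},\qquad w=\Pb(a)+\Pb(b),\qquad\Delta=1-w,\qquad x=mw.$$
Then $p=1-E\Delta^m$. For smooth $h$ with polynomially bounded derivatives, the chain rule and the heat equation for $rZ_0\sim N(0,\rho)$ give
\begin{equation}\label{ops}
\partial_tEh(a,b)=\sigma^{-1}E[\mathcal Dh],\qquad\partial_uEh(a,b)=E[\mathcal Lh],
\end{equation}
where
$$\mathcal D=\partial_a+\partial_b,\qquad\mathcal L=-\tfrac12(a\partial_a+b\partial_b)-\tfrac12(\partial_a-\partial_b)^2.$$
Derivatives at $u=0$ are one-sided. Since $\mathcal L\Delta=0$,
\begin{equation}\label{first}
g:=-\sigma p_t=2mE[\phi(a)\Delta^{m-1}]>0,\qquad p_u=\binom m2E\left[(\phi(a)-\phi(b))^2\Delta^{m-2}\right].
\end{equation}
The second formula is a case of the identity of \citet{plackett54}.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $m=n$. If $Z$ is standard normal and $A$ has probability $w$, Jensen's inequality gives $e^{kE[Z|A]}\le e^{k^2/2}/w$ for all real $k$. Hence $|E[Z|A]|\le\sqrt{2\ln(1/w)}$. With $A=\{Z\notin[-b,a]\}$, this reads
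\begin{equation}\label{iso}
|\phi(a)-\phi(b)|\le w\sqrt{2\ln(1/w)}.
\end{equation}
Let $P_j=\binom mjw^j\Delta^{m-j}$, so that $0\le p_u\le E[2P_2\ln(1/w)]$. If $w\ge1/m$, the integrand is at most $2\ell P_2$. If $w<1/m$, then $2P_2\le xP_1$ and $x\ln(1/w)\le\ell+1/e\le2\ell$, so it is at most $2\ell P_1$. As $P_1+P_2\le1-\Delta^m$, we get $0\le p_u\le2\ell p$. Integration gives \eqref{rel}.

For $\rho>0$, $w$ is an even function of $z=Z_0$. It increases for $z>0$, with derivative $(r/\sigma)(\phi(a)-\phi(b))$. Use $\phi(z)\le\phi(0)$, change variables to $w$, and apply \eqref{iso} to obtain
$$p_u\le\frac{\sigma\phi(0)}r\int_0^1\sqrt{2\ln(1/w)}\;m(m-1)w(1-w)^{m-2}\,dw\le\frac\sigma r\sqrt{\frac\ell\pi}.$$
The last step is Jensen's inequality, since $1/w$ has mean $m$ under this beta density. Thus $|\partial_\rho p|\le\sqrt{\ell/\pi}/(r\sigma)$, which integrates to \eqref{abs}.
\end{proof}

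We next condition on the coordinate that attains the maximum, as in the usual formula for the density of a Gaussian maximum \citep[see, e.g.,][]{cck15}. Let $\zeta=\sigma Z_0-rZ_1$. Then $\varepsilon_1,\zeta,Z_2,\ldots,Z_m$ are independent standard normal variables. When $\varepsilon_1=t$, the pair $(a,b)$ equals
$$a(t)=\sigma t-r\zeta,\qquad b(t)=(1+\rho)t/\sigma+r\zeta,$$
and $Z_1=a(t)$. Write $E^t$ for an expectation in which $(a,b)=(a(t),b(t))$. Bayes' formula gives
\begin{equation}\label{bayes}
E[\phi(a)h(a,b)]=\sigma\phi(t)E^t[h(a,b)].
\end{equation}
Let $T\ge0$ be the smallest $t$ such that $-b(t)\le Z_j\le a(t)$ for all $2\le j\le m$. It is independent of $\varepsilon_1$, and $M_m=\varepsilon_1$ exactly when $\varepsilon_1\ge T$. With $q=q(t)=P(T\le t)=E^t\Delta^{m-1}$, we have
\begin{equation}\label{loo}
p=2mE\Pb(T\vee t),\qquad g=2m\sigma\phi(t)q,\qquad1-p\le mq,\qquad-p_t\le(1+t)p.
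\end{equation}
The two inequalities follow because $q$ is increasing and $\phi(v)\le(1+|v|)\Pb(v)$ for all real $v$.

A \emph{monomial of weight $d$} is an expression
$$\Delta^{m-j}\prod_{i=1}^j\left(mv_i^{k_i}\phi(v_i)\right),\qquad1\le j\le m,\quad v_i\in\{a,b\},\quad d=\sum_{i=1}^j(k_i+1),$$
with integers $k_i\ge0$. Each factor satisfies
\begin{equation}\label{factor}
m|v|^k\phi(v)\le C_k\ell^{(k+1)/2}(1+x),\qquad v\in\{a,b\}.
\end{equation}
Indeed, for $|v|\ge2\sqrt\ell$ the left side is at most $C_kme^{-v^2/4}\le C_k$, and otherwise we use $m\phi(v)\le(1+|v|)x$.

\begin{lemma}\label{lemma1}
Suppose that $p(t,u)\le1-\delta$ with $\delta>0$, and let $B=\sqrt\ell+\sigma t$. The following hold with $C$ depending only on $\delta$.
\begin{enumerate}
\item[(a)] $E^t[|a|^k(1+x)^6\Delta^{m-j}]\le CqB^k$ for $0\le k\le6$ and $1\le j\le\min(m,6)$.
\item[(b)] Every monomial $H$ of weight $d\le6$ has $E|H|\le CgB^{d-1}$. Moreover,
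$$|\partial_t^i\partial_u^jp|\le C\sigma^{-i}gB^{i+2j-1},\qquad1\le i+j\le3.$$
\item[(c)] $p_u\le Cg\sqrt\ell$ and $q'(t)\le Cq\sqrt\ell/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma1}]
(a) By \eqref{loo}, $q\ge\delta/m$. This settles bounded $m$, so we may take $m$ large in terms of $\delta$. First let $k=0$, and put $h=(1+x)^6\Delta^{1-j}$. By \eqref{bayes} and symmetry in $z=Z_0$,
$$\frac{E^t[h\Delta^{m-1}]}q=\frac{\int_0^\infty h\,(\phi(a)+\phi(b))\Delta^{m-1}\phi(z)\,dz}{\int_0^\infty(\phi(a)+\phi(b))\Delta^{m-1}\phi(z)\,dz}.$$
The minimum $x_0$ of $x$ is attained at $z=0$, and $e^{-x_0}\ge E\Delta^m\ge\delta$. If $\rho=0$, then $x=x_0$ and the ratio is bounded. If $\rho>0$, then $h$ increases and $\phi(z)$ decreases on $z\ge0$. By Chebyshev's association inequality, deleting $\phi(z)$ from both integrals can only increase the ratio. Now substitute $y=m\Pb(a)\in[x_0/2,m)$. Since $\phi(b)\le\phi(a)$ and $y\le x\le2y$, the ratio is at most
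$$\frac{2\int_0^\infty(1+2y)^6e^{-y/2}\,dy}{\int_{x_0/2}^{x_0/2+1}(1-2y/m)^{m-1}\,dy}\le C.$$
For $k>0$, use $|a(t)|\le\sigma t+|\zeta|$. The case $k=0$ handles the event $|\zeta|\le6\sqrt\ell$. By the Cauchy--Schwarz inequality, its complement contributes at most $C(1+m)^6m^{-9}B^k\le CqB^k$.

(b) By symmetry, assume $v_1=a$. Apply \eqref{bayes} to the first factor and \eqref{factor} to the others. Part (a) then gives
\begin{equation}\label{mono}
E|H|\le CgB^{k_1}\ell^{(d-k_1-1)/2}\le CgB^{d-1}.
\end{equation}
The operators $\partial_a$ and $\partial_b$ raise the weight by at most one, while $a\partial_a$ and $b\partial_b$ raise it by at most two. Thus $\mathcal D^i\mathcal L^j\Delta^m$ is a sum of boundedly many monomials of weight at most $i+2j$, with bounded coefficients. Now apply \eqref{ops}.

(c) The first bound follows from \eqref{first} and \eqref{mono} with $k_1=0$. For the second, apply \eqref{factor} and (a) to
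$$q'(t)=(m-1)E^t\left[\left(\sigma\phi(a)+(1+\rho)\phi(b)/\sigma\right)\Delta^{m-2}\right].\qedhere$$
\end{proof}

From now on $\alpha\le\alpha_0$, and constants may depend on $\alpha_0$. Put $c(u)=c_m(\alpha,1-e^u)$ for $u\le0$, and $c(u)=c(0)$ for $u>0$. Then $c_m(\alpha,\widehat\rho)=c(\ln s_n^2)$, and
$$t_{\min}:=\Pb^{-1}(\alpha/2)\le c(u)\le t_{\max}:=\Pb^{-1}(\alpha/(2m)).$$
Differentiating $p(c(u),u)=\alpha$ for $u\le0$ gives
\begin{align*}
-p_tc'&=p_u,\qquad\qquad-p_tc''=p_{uu}+2p_{tu}c'+p_{tt}c'^2,\\
-p_tc'''&=p_{uuu}+3p_{tuu}c'+3p_{ttu}c'^2+p_{ttt}c'^3+3(p_{tu}+p_{tt}c')c''.
\end{align*}
Lemma \ref{lemma1} at $t=c(u)$ therefore yields
\begin{equation}\label{cder}
0\le c'(u)\le Ce^{u/2}\sqrt\ell,\qquad|c''(u)|\le C\sigma B^3,\qquad|c'''(u)|\le C\sigma B^5.
\end{equation}
At $u=0$ we have $a=b$, so $c'(0)=0$ by \eqref{first}. Hence $c'$ is locally Lipschitz on all of $\mathbb R$, and the first bound in \eqref{cder} holds there.

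\begin{lemma}\label{lemma2}
Suppose that exactly $m$ hypotheses are true. If $m\le1$, both procedures have FWER at most $\alpha$. If $m\ge2$, both have FWER at most
$$R=P\left(M_m\ge c(u+\ln W)\right),\qquad W=\frac1{n-1}\left(\sum_{i=1}^m(Z_i-\bar Z)^2+\chi^2_\nu\right).$$
Here $\bar Z=m^{-1}\sum_{i=1}^mZ_i$, $\nu=\max(n-m-1,0)$, and $\chi^2_\nu$ is independent of $Z_0,\ldots,Z_m$. The FWER equals $R$ when $m=n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma2}]
Let $H_1,\ldots,H_m$ be the true hypotheses, with $m\ge1$. When the step-down procedure first reaches one of them, at least $m$ hypotheses remain. Since $c_k(\alpha,\rho)$ increases in $k$, a false rejection by either procedure implies $M_m\ge c_m(\alpha,\widehat\rho)$. The converse holds if $m=n$. If $m=1$, this event has probability $\alpha$.

The total sum of squares $(n-1)s_n^2$ is at least the sum of the two within-group sums of squares, for the true and the false hypotheses. The first is $\sigma^2\sum_{i\le m}(Z_i-\bar Z)^2$. The second is independent of $Z_0,\ldots,Z_m$, and equals $\sigma^2$ times a noncentral chi-square variable with $\nu$ degrees of freedom. That variable stochastically dominates $\chi_\nu^2$, and $c$ is nondecreasing.
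\end{proof}

We write $\Ot(\cdot)$ for a bound that holds up to a constant times a fixed power of $L$. All such bounds are uniform in $2\le m\le n$, $\rho\in[0,1)$, and $\alpha\le\alpha_0$. Unless stated otherwise, $g,q,B$, the variables $a,b,\Delta$, and the derivatives of $p$ are now evaluated at $t_0=c(u)$, and $c'=c'(u)$. Define
$$Q=-p_{uu}-2p_{tu}c',\qquad N=2mE\left[\phi(a)\left\{a^2\Delta^{m-1}-m(a\phi(a)+b\phi(b))\Delta^{m-2}\right\}\right].$$
In the next lemma, $Q$ accounts for the variance of the estimator, and $N$ for its dependence on the maximum.

\begin{lemma}\label{lemma3}
There are constants $A\ge4$ and $n_0$ such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $\sigma t_0>A\sqrt L$, then $|R-\alpha|\le C\alpha/n$.
\item[(b)] If $\sigma t_0\le A\sqrt L$, then
\begin{equation}\label{expansion}
R-\alpha=\frac1n\left(\vartheta Q-\frac{p_u}gN\right)+O\left(\frac{p_u}n\left(1+\frac{B^2}m\right)\right)+\Ot(\alpha n^{-3/2}),
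\end{equation}
where $\vartheta\in[0,1]$, and $\vartheta=1$ if $\rho\ge L/\sqrt n$. In particular,
\begin{equation}\label{crude}
|R-\alpha|\le CgB^3/n+\Ot(\alpha n^{-3/2}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma3}]
(a) If $|\varepsilon_1|$ and $|\varepsilon_2|$ both exceed $t$, one of the four sums $\pm\varepsilon_1\pm\varepsilon_2$ exceeds $2t$. Since $e^{t^2/2}\Pb(t)$ decreases, this has probability at most $4\Pb(t\sqrt{2/(1+\rho)})\le4\Pb(t)e^{-\sigma^2t^2/4}$. The first two Bonferroni inequalities thus give, for all $t>0$ and $v\le0$,
\begin{equation}\label{bonf}
2m\Pb(t)\left(1-m\exp(-e^vt^2/4)\right)\le p(t,v)\le2m\Pb(t).
\end{equation}
Hence $R\ge p(t_{\max},u)\ge\alpha(1-1/n)$.

Let $t_1=c(u-\ln2)$. By \eqref{cder}, $\sigma t_1\ge4\sqrt L$ if $A$ is large enough. Applying \eqref{bonf} at $v=u$ and at $v=u-\ln2$ gives $p(t_1,u)\le2m\Pb(t_1)\le\alpha/(1-1/n)$. Deleting $Z_1$ from the sample shows that $(n-1)W$ is at least a chi-square variable that is independent of $\varepsilon_1$ and has at least $n-3$ degrees of freedom. Therefore
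$$R\le p(t_1,u)+mP\left(|\varepsilon_1|\ge t_{\min},\,W<\tfrac12\right)\le\frac\alpha{1-1/n}+n\alpha P\left(\chi^2_{n-3}<\frac{n-1}2\right).$$
The last probability is exponentially small in $n$, which proves (a).

(b) Here $B\le C\sqrt L$, and $g\le C\alpha\sqrt L$ by \eqref{loo}. Let $t_\pm=t_0\pm\sigma L^2/\sqrt n$. For large $n$ we have $t_->0$, and the last inequality in \eqref{loo} gives $p(t_-,u)\le(1+\alpha_0)/2$. So Lemma \ref{lemma1} applies on $[t_-,t_+]$, and on that interval
\begin{equation}\label{local}
\phi(t)/\phi(t_0)=1+\Ot(n^{-1/2}),\qquad q(t)/q(t_0)=1+\Ot(n^{-1/2}).
\end{equation}
The first bound in \eqref{cder} gives $\sigma c(v)\le C\sqrt L$ for $|v-u|\le1$. Thus the first three derivatives of $c$ are $\Ot(\sigma)$ on $[u-1,u+1]\setminus\{0\}$.

\emph{Step 1: integrating out the maximum.} Let $W(t)$ be $W$ with $Z_1$ replaced by $a(t)$, and let $\Gamma(t)=c(u+\ln W(t))$, extended by continuity where $W(t)=0$. The function $\sqrt{W(t)}$ is Lipschitz with constant $1/\sqrt{n-1}$. By \eqref{cder}, $y\mapsto c(u+2\ln y)$ is Lipschitz with constant $C\sqrt L$. So $\Gamma$ is a contraction of $\mathbb R$ for large $n$. Its fixed point $t^*\ge t_{\min}$ is independent of $\varepsilon_1$, and $t\ge\Gamma(t)$ exactly when $t\ge t^*$. By symmetry over the index and sign of the maximum,
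$$R=2mP\left(\varepsilon_1\ge T,\ \varepsilon_1\ge\Gamma(\varepsilon_1)\right)=2mE\Pb(T\vee t^*).$$

\emph{Step 2: coupling with an independent variance estimate.} Given $\zeta$, let $I=[-b(t_-),a(t_-)]$. For $2\le j\le m$, take conditionally independent variables $U_j,U_j^\circ,V_j$, where $U_j$ and $U_j^\circ$ are standard normal and $V_j$ is standard normal conditioned to lie in $I$. Set
$$Z_j=\begin{cases}V_j,&U_j\in I,\\U_j,&U_j\notin I,\end{cases}\qquad\qquad Z_j^\circ=\begin{cases}V_j,&U^\circ_j\in I,\\U^\circ_j,&U^\circ_j\notin I.\end{cases}$$
This gives $(\zeta,Z_2,\ldots,Z_m)$ the correct law. The vector $Z^\circ$ is standard normal and independent of $(\zeta,U)$, and $T\vee t_-$ is a function of $(\zeta,U)$. With all sums over $2\le j\le m$, put
$$W^\circ=\frac{\sum(Z_j^\circ)^2+\chi^2_\nu}{n-1},\qquad t^\circ=c(u+\ln W^\circ).$$
Then $(n-1)W^\circ$ is chi-square with $n-1$ or $n-2$ degrees of freedom and is independent of $T\vee t_-$. Also,
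\begin{equation}\label{diff}
(n-1)(W(t)-W^\circ)=a(t)^2-\frac1m\left(a(t)+\sum Z_j\right)^2+\sum\left(Z_j^2-(Z_j^\circ)^2\right).
\end{equation}

Let $G$ be the event on which the following hold:
\begin{enumerate}
\item[(i)] $|\zeta|$, all $|Z_j|$, all $|Z_j^\circ|$, and $|\sum Z_j|/\sqrt m$ are at most $L$;
\item[(ii)] $|\ln W^\circ|\le L/\sqrt n$, and the same is true with $Z_j$ in place of $Z_j^\circ$;
\item[(iii)] either $T>t_+$, or $Z_j\ne Z_j^\circ$ for at most $L^3$ indices.
\end{enumerate}
We claim that $P(G^c)=O(n^{-k})$ for every $k$. For (i) and (ii), use normal and chi-square tail bounds. For (iii), condition on $\zeta$, and let $x(t)$ be the value of $x$ at $(a(t),b(t))$. If $x(t_+)\ge L^2$, then $P(T\le t_+|\zeta)\le e^{-L^2/2}$. Otherwise $x(t_-)\le2L^2$, because \eqref{factor} gives $|\partial_t\ln(1+x(t))|\le C\sqrt L/\sigma$. In that case, the number of indices with $U_j\notin I$ or $U_j^\circ\notin I$ is binomial with mean at most $4L^2$, and Chernoff's bound proves the claim.

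On $G$ we have $|\ln W(t)|\le2L/\sqrt n$ throughout $[t_-,t_+]$. By \eqref{cder}, $\Gamma$ maps this interval into itself, and both $t^*$ and $t^\circ$ lie in it. By \eqref{diff}, $W(t^*)-W(t_0)=\Ot(n^{-3/2})$. Put $D=W(t_0)-W^\circ$. On $G\cap\{T\le t_+\}$, \eqref{diff} gives $D=\Ot(n^{-1})$, and hence
$$t^*-t^\circ=c'D+\Ot(\sigma n^{-3/2}).$$
On $G\cap\{T>t_+\}$ we have $T\vee t^*=T\vee t^\circ$. Therefore, on $G$,
\begin{align*}
\Pb(T\vee t^*)-\Pb(T\vee t^\circ)={}&-\phi(t_0)c'D\,1\{T\le t_0\}\\
&+\sigma\phi(t_0)\left[\Ot(n^{-3/2})1\{T\le t_-\}+\Ot(n^{-1})1\{t_-<T\le t_+\}\right].
\end{align*}
Multiply by $2m$ and take expectations. By \eqref{loo} and \eqref{local}, the second line contributes $\Ot(gn^{-3/2})$. The event $G^c$ contributes $O(\alpha n^{-2})$ to the other terms. On the left, this holds because both tails are at most $\alpha/2$. On the right, it follows from the Cauchy--Schwarz inequality, $ED^2=\Ot(1)$, and $2m\phi(t_0)c'=p_u/q=\Ot(n\alpha)$.

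Let $\psi(d)=p(c(u+d),u)$. The independence of $W^\circ$ and $T\vee t_-$, together with \eqref{loo}, now gives
\begin{equation}\label{two}
R=E\left[\psi(\ln W^\circ);\,|\ln W^\circ|\le L/\sqrt n\right]-2m\phi(t_0)c'E[D;\,T\le t_0]+\Ot(\alpha n^{-3/2}).
\end{equation}

\emph{Step 3: the first term of \eqref{two}.} We have $\psi(0)=\alpha$, $\psi'(0)=-p_u$, and $\psi''(0-)=p_{tt}c'^2+p_tc''=Q$. Let $|d|\le L/\sqrt n$. For $d<-u$, Lemma \ref{lemma1}, \eqref{cder}, and \eqref{local} give $\psi'''(d)=\Ot(\alpha)$. For $d\ge-u$, $\psi$ is constant. Since $\psi'$ is continuous, integrating $\psi''$ twice gives
$$\psi(d)=\alpha-p_ud+\tfrac12Q\left(d^2-(d+u)_+^2\right)+\Ot(\alpha n^{-3/2}).$$
The chi-square law gives $E\ln W^\circ=O(n^{-1})$ and $E\ln^2W^\circ=2/n+O(n^{-2})$, and the truncation in \eqref{two} does not affect these estimates. Moreover $0\le(d+u)_+^2\le d^2$, and $(d+u)_+=0$ on our range if $\rho\ge L/\sqrt n$. So the first term equals
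$$\alpha+\vartheta Q/n+O(p_u/n)+\Ot(\alpha n^{-3/2}),$$
with $\vartheta$ as stated.

\emph{Step 4: the second term of \eqref{two}.} The event $\{T\le t_0\}$ is independent of $Z^\circ$. Given $\zeta$, it says that each $Z_j$ lies in $[-b(t_0),a(t_0)]$. The first two truncated normal moments give
\begin{align*}
E\left[\sum\left(Z_j^2-(Z_j^\circ)^2\right);\,T\le t_0\right]&=-(m-1)E^{t_0}\left[(a\phi(a)+b\phi(b))\Delta^{m-2}\right],\\
E\Big[\sum_{j\ne k}Z_jZ_k;\,T\le t_0\Big]&=(m-1)(m-2)E^{t_0}\left[(\phi(a)-\phi(b))^2\Delta^{m-3}\right],
\end{align*}
where the second line is zero if $m=2$. Both are $O(q\ell)$ by \eqref{factor} and Lemma \ref{lemma1}(a). It follows that $E[(\sum Z_j)^2;\,T\le t_0]\le Cqm$. Also $E[a(t_0)^2;\,T\le t_0]=E^{t_0}[a^2\Delta^{m-1}]\le CqB^2$. Substituting into \eqref{diff} and using \eqref{bayes}, we obtain
$$2m\sigma\phi(t_0)(n-1)E[D;\,T\le t_0]=N+O\left(g(1+B^2/m)\right).$$
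Finally, $c'/\sigma=p_u/g$, and Lemma \ref{lemma1} gives $|N|\le CgB^2$, $|Q|\le CgB^3$, and $p_u\le CgB$. This proves \eqref{expansion} and \eqref{crude}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma \ref{lemma2}, it suffices to show $|R-\alpha|\le C\alpha L^2/n$. For $n\ge n_0$, this follows from Lemma \ref{lemma3}, since $gB^3\le C\alpha L^2$ in case (b). For $n<n_0$, use $0\le R\le P(M_m\ge t_{\min})\le n\alpha$ and enlarge $C$.
\end{proof}

The exact constant is decided by correlations of order at most $1/\ln m$. This is the scale at which Gaussian maxima have mixed limit laws \citep{mittal75}. For $\gamma>0$ and $\lambda\ge0$, put
$$\xi=\sqrt\lambda Z_0,\qquad Y=\gamma\cosh\xi,\qquad S=\gamma\sinh\xi,\qquad\av h=\frac{E[he^{-Y}]}{Ee^{-Y}},\qquad\tau=\frac{\av{S^2}}{\av Y},$$
and
$$J=\tfrac14\av{S^4}-\av{S^2Y}+\tfrac\tau2\av{2S^2+Y^2-S^2Y}.$$

\begin{lemma}\label{lemma4}
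Let $\beta=2\ell$. Suppose that $m\to\infty$, $\beta\rho\to\lambda\in[0,\infty)$, and the level tends to $\alpha\in(0,1)$. Let $\gamma$ be the unique solution of $Ee^{-Y}=1-\alpha$. Then
$$\beta^{-2}\left(Q-\frac{p_u}gN\right)\longrightarrow(1-\alpha)\left(\frac{\gamma^2}2+J\right).$$
If $\lambda=0$, then $J=0$ and $\beta^{-2}p_uN/g\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma4}]
First take any $\gamma>0$ and thresholds $t$ with $2m\Pb(t/\sigma)\to\gamma$. For each value of $Z_0$, Mills' ratio gives $a,b\sim\sqrt\beta$ and
$$m\Pb(a)\to y_+:=\tfrac12\gamma e^\xi,\qquad m\Pb(b)\to y_-:=\tfrac12\gamma e^{-\xi}.$$
Hence $p(t,u)\to1-Ee^{-Y}$, which is continuous in $\gamma$ and increases strictly from $0$ to $1$. By monotonicity in $t$, it follows that $2m\Pb(t_0/\sigma)$ tends to the value of $\gamma$ in the statement.

Consider a monomial of weight $d\le6$ with $i$ factors in $a$ and $j$ factors in $b$. After division by $\beta^{d/2}$, it converges to $y_+^iy_-^je^{-Y}$. By \eqref{factor}, the quotient is at most $C(1+x)^6e^{-x/2}\le C$ in absolute value, so its expectation converges too. By the product rule, the highest-weight parts of $\partial_a$ and of $a\partial_a$ both act on these limits as $-y_+\partial_{y_+}$. The same holds for $b$ and $y_-$. Thus $\mathcal D/\sqrt\beta$ acts as $-\gamma\partial_\gamma$, and $\mathcal L/\beta$ acts as $\frac12(\gamma\partial_\gamma-\partial_\xi^2)$. Direct differentiation gives
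$$(\gamma\partial_\gamma-\partial_\xi^2)e^{-Y}=-S^2e^{-Y},\qquad(\gamma\partial_\gamma-\partial_\xi^2)(S^2e^{-Y})=-(2Y^2-4S^2Y+S^4)e^{-Y}.$$
Using \eqref{ops}, $\sigma\to1$, and symmetry in $\xi$, we get
\begin{gather*}
\frac g{\beta^{1/2}}\to(1-\alpha)\av Y,\qquad\frac{p_u}\beta\to\frac{1-\alpha}2\av{S^2},\qquad\frac N{\beta^{3/2}}\to(1-\alpha)\av{Y-Y^2},\\
-\frac{p_{tu}}{\beta^{3/2}}\to\frac{1-\alpha}2\av{S^2(2-Y)},\qquad-\frac{p_{uu}}{\beta^2}\to\frac{1-\alpha}4\av{2Y^2-4S^2Y+S^4}.
\end{gather*}
In particular, $c'/\sqrt\beta$ and $p_u/(g\sqrt\beta)$ tend to $\tau/2$. The limit in the statement is therefore $1-\alpha$ times
$$\tfrac14\av{2Y^2-4S^2Y+S^4}+\tfrac\tau2\av{S^2(2-Y)}-\tfrac\tau2\av{Y-Y^2}.$$
This equals $\gamma^2/2+J$, because $\av{Y^2}-\tau\av Y=\av{Y^2-S^2}=\gamma^2$. If $\lambda=0$, then $S=0$ and $\tau=0$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lemma5}
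For all $\gamma>0$ and $\lambda>0$, we have $J\le0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma5}]
The average $\av\cdot$ has density proportional to $\exp(-\xi^2/(2\lambda)-Y)$ in $\xi$. Put $\omega=\xi S/\lambda\ge0$, $\theta=\av\omega$, and $y=\av Y$. Let $\bar y$ and $v$ be the mean and variance of $Y$ under the law $\av{\omega\,\cdot}/\theta$. Integration by parts gives $\av{\partial_\xi h}=\av{h(S+\xi/\lambda)}$. Taking $h=S$, $SY$, and $S^3$ yields
\begin{equation}\label{ibp}
\theta=(1-\tau)y,\qquad\theta\bar y=\gamma^2+2\av{S^2}-\av{S^2Y},\qquad\av{S^4}=3\av{S^2Y}-\av{\omega S^2}.
\end{equation}
In particular, $0<\tau<1$ and $(1-\tau)\av{S^2}=\tau\theta$. Since $\av{\omega S^2}=\theta(v+\bar y^2-\gamma^2)$, we obtain
\begin{equation}\label{Jform}
\begin{aligned}
4J&=-\av{S^2Y}-\av{\omega S^2}+2\tau\left(\av{S^2}+\theta\bar y\right)\\
&=\gamma^2(\theta-1)-\theta v-\theta(\bar y-1)(\bar y-2\tau).
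\end{aligned}
\end{equation}
We need three estimates.

First, $\omega/Y=\xi\tanh(\xi)/\lambda$ increases with $Y$. Chebyshev's association inequality under the law $\av{Y\,\cdot}/y$ gives $\bar y\ge\av{Y^2}/y$. Hence
\begin{equation}\label{F1}
\bar y\ge y\ge\theta,\qquad\gamma^2=\av{Y^2}-\tau y\le y(\bar y-\tau).
\end{equation}

For the other two we use standard facts on completely monotone functions \citep[Section XIII.4]{feller71}. These functions are exactly the Laplace transforms of positive measures on $[0,\infty)$. They are closed under products, and $e^{-F}$ is completely monotone whenever $F\ge0$ has a completely monotone derivative. Regard $\xi>0$ as a function of $V=\cosh\xi-1$. Then
$$\frac d{dV}\frac{\xi^2}2=\frac\xi{\sinh\xi}=\int_0^\infty\frac{dz}{V+1+\cosh z},\qquad\frac\xi V=\int_0^1\frac{dz}{\sqrt{zV(zV+2)}}.$$
So $e^{-\xi^2/(2\lambda)}$ and $\xi/V$ are completely monotone in $V$.

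It follows that $\exp(-\xi^2/(2\lambda)-Y)$ is a positive mixture of the functions $e^{-kY}$ with $k\ge1$. Write $[h]_k=\int_{\mathbb R}he^{-kY}d\xi$. Integration by parts gives $k[S^2]_k=[Y]_k$ and $k[S^2Y]_k=[Y^2+S^2]_k\ge2[S^2]_k$. Thus $2[S^2]_k^2\le[S^2Y]_k[Y]_k$. By the Cauchy--Schwarz inequality this passes to mixtures, so $\av{S^2Y}\ge2\tau\av{S^2}$. With \eqref{ibp}, this gives the second estimate,
\begin{equation}\label{F2}
\theta(\bar y-2\tau)\le\gamma^2.
\end{equation}

Under $\av{\omega\,\cdot}/\theta$, the density of $V$ is proportional to $\xi e^{-\xi^2/(2\lambda)}e^{-\gamma V}$. This is $V$ times a completely monotone function. So $Y-\gamma=\gamma V$ follows a mixture of gamma laws of shape $2$, and its second moment is at least $3/2$ times its squared mean. This is the third estimate,
\begin{equation}\label{F3}
v\ge(\bar y-\gamma)^2/2.
\end{equation}

We now bound \eqref{Jform} in three cases.

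\emph{Case 1: $\bar y\le1$.} By \eqref{F2} and \eqref{F1}, $4J\le\gamma^2(\theta-1)+(1-\bar y)\gamma^2=\gamma^2(\theta-\bar y)\le0$.

\emph{Case 2: $\theta\ge1$.} By \eqref{F1}, $\bar y\ge1$ and $0\le\theta-1\le(1-\tau)\bar y-1$. Therefore
$$\frac{4J}y\le(\bar y-\tau)\left((1-\tau)\bar y-1\right)-(1-\tau)(\bar y-1)(\bar y-2\tau)=-\tau(\tau\bar y+1-2\tau)\le0.$$

\emph{Case 3: $\theta<1<\bar y$.} If $\bar y\ge2\tau$, all three terms in \eqref{Jform} are nonpositive. Otherwise put $z=(\tau-\frac12)^2<\frac14$. Then $(\bar y-1)(2\tau-\bar y)\le z$, so
$$4J\le-\gamma^2(1-\theta)+\theta(z-v).$$
If $\gamma\le\frac14$, then \eqref{F3} gives $v\ge\frac9{32}>z$. If $\gamma>\frac14$, we use $\theta\le(1-\tau)\bar y\le2\tau(1-\tau)=\frac12-2z$, which gives $\theta z\le\frac1{32}\le\gamma^2(1-\theta)$. Either way $J\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For the upper bound, Lemma \ref{lemma2} shows that it suffices to prove
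\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac n{L^2}(R-\alpha_n)\le\kappa(\alpha)
\end{equation}
for all sequences $2\le m=m_n\le n$ and $\rho=\rho_n\in[0,1)$. Constants may now depend on $\alpha$. Since $t_0\le\sqrt{2\ln(2m/\alpha_n)}$, part (b) of Lemma \ref{lemma3} applies for large $n$, with $B\le C\sqrt\ell$ and $g\le C\sqrt\ell$. By passing to subsequences, we need only treat three situations.

If $m$ is bounded, \eqref{crude} gives $R-\alpha_n=O(1/n)$.

If $\rho\ell\to\infty$, use $\Delta\le\Phi(a)$ and change variables from $Z_0$ to $a$ in \eqref{first}. This gives
$$g\le\frac{2\sigma\phi(0)}r\int_{-\infty}^\infty m\phi(a)\Phi(a)^{m-1}\,da\le\frac1r=o(\sqrt\ell).$$
By \eqref{crude}, $R-\alpha_n=o(L^2/n)$.

Finally, suppose $m\to\infty$ and $2\rho\ell\to\lambda<\infty$. The error terms in \eqref{expansion} are then $O(L/n)$. If $\lambda>0$, then $\vartheta=1$ for large $n$, and we apply Lemmas \ref{lemma4} and \ref{lemma5}. If $\lambda=0$, we apply Lemma \ref{lemma4} and $0\le\vartheta\le1$. In both cases,
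$$R-\alpha_n\le\frac{4\ell^2}n\cdot\frac{(1-\alpha)\gamma^2}2+o(L^2/n).$$
Since $Y\ge\gamma$ and $Ee^{-Y}=1-\alpha$, we have $\gamma\le-\ln(1-\alpha)$. As $\ell\le L$, this proves \eqref{goal}.

For the lower bound, take $\bm\mu=\bm0$ and $\rho=n^{-1/4}$. Then $m=n$ and the FWER equals $R$. Here $\vartheta=1$ for large $n$, $\lambda=0$, and $\gamma=-\ln(1-\alpha)$. By \eqref{expansion} and Lemma \ref{lemma4}, $R-\alpha_n=\{\kappa(\alpha)+o(1)\}L^2/n$.
\end{proof}

\end{document}
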